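# Sharp rates for a relaxed augmented Lagrangian method via near-critical values

Claude

*Autonomous unpublished manuscript*

**Abstract** The relaxed augmented Lagrangian method takes one projected gradient step per multiplier update. Under a nonconvex Slater's condition, its squared gradient mapping is known to decay as $\widetilde O(k^{-1/2})$. We prove that the same method attains $O(1/k)$ on almost every instance, with no added smoothness, and on every polynomial instance. On every instance whose data have $r>n$ bounded derivatives, where $n\ge2$ is the number of variables minus the number of equations, it attains $O(k^{-(r-1)/(r+n-2)})$. This exponent is sharp. For $C^\infty$ data and any $\delta>0$, an accelerated variant finds an $\varepsilon$-KKT point with $O(\varepsilon^{-1-\delta})$ derivative evaluations and $O(\varepsilon^{-3/2-\delta})$ projections. The corresponding known exponents are $2$ and $5/2$. Our constants depend on the dimension.

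**Keywords** Nonlinear constraints · Augmented Lagrangian · Iteration complexity · Quantitative Sard theorem

**Mathematics Subject Classification** 90C26 · 90C30 · 90C60 · 58K05

## 1 Introduction

Nonlinear equations and simple convex constraints often appear together in large optimization problems. We ask how quickly first-order methods reach approximate stationary points of the program

$$\min_u\ h(u)\quad\text{subject to}\quad A(u)=b,\quad u\in C. \tag{1}$$

Throughout, $C\subset\mathbb R^d$ is nonempty, compact and convex. The maps $h:\mathbb R^d\to\mathbb R$ and $A:\mathbb R^d\to\mathbb R^m$ are continuously differentiable, and $\nabla h$ and $DA$ are Lipschitz on $C$ with constants $\lambda_h$ and $\lambda_A$.

*Example 1* **(Low-rank factorization)** Substituting $x=uu^\top$ in a semidefinite program turns its linear equations into quadratic ones. A trace bound becomes a ball constraint on $u$. The result is an instance of Program (1) with polynomial data. With a $C^\infty$ loss in place of the linear cost, the data are $C^\infty$.

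The augmented Lagrangian of Program (1) is

$$\mathcal L_\beta(u,y)=h(u)+\langle A(u)-b,y\rangle+\frac{\|A(u)-b\|^2}{2\beta}.$$

The manuscript [1] alternates one projected gradient step on $\mathcal L_{\beta_k}(\cdot,y_k)$ with one multiplier step, using $\beta_k=\beta/\sqrt k$. Its main result, [1, Theorem 2], assumes a nonconvex Slater's condition and restricts the diameter of $C$. It bounds the smallest squared gradient mapping and the smallest constraint violation by $O(\log^5k/\sqrt k)$, which amounts to $\widetilde O(\varepsilon^{-4})$ iterations.

The best later bounds we know of are those of Zuo, Lin, Liu and Xu [2]. They need $O(\varepsilon^{-2})$ derivative evaluations, with $\widetilde O(\varepsilon^{-5/2})$ projections for a gradient subsolver or $\widetilde O(m\varepsilon^{-2})$ for a cutting-plane subsolver.

**Contributions.** Such bounds are obtained by dividing the total decrease of a merit function by its decrease per step. However, a short step can occur only when the merit function is close to a critical value. We replace the total decrease by the measure of the set of near-critical values, and we estimate this measure uniformly in the penalty parameter.

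With $n=\max\{2,d-m\}$ and under the nonconvex Slater's condition, we obtain the following orders.

| Instances | Squared gradient mapping, method of [1] | Evaluations, Algorithm 2 | Projections, Algorithm 2 |
|---|---|---|---|
| All | $k^{-1/2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-5/2}$ |
| Almost all | $k^{-1}$ | $\log(1/\varepsilon)$ | $\varepsilon^{-1/2}\log(1/\varepsilon)$ |
| All $r$-smooth, $\alpha=\frac{n-1}{r-1}<1$ | $k^{-1/(1+\alpha)}$ | $\varepsilon^{-1-\alpha}$ | $\varepsilon^{-3/2-\alpha}$ |
| All polynomial | $k^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ |

Neither algorithm needs to know which row applies. With a cutting-plane subsolver, the number of projections is within a logarithmic factor of the number of evaluations. We also show that the exponents for the method of [1] in the first and third rows are sharp.

The exponents in the first row are known, and the improvement lies in the other three. Their constants depend on the dimension, and in the second row on the instance. We make no claim about dimension-free complexity.

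## 2 Preliminaries

**Notation.** We write $c(u)=A(u)-b$, $P_C$ for the projection onto $C$, and $N_C(u)$ for the normal cone. Set $\lambda_h'=\max_C\|\nabla h\|$ and $\lambda_A'=\max_C\|DA\|$. The Lebesgue outer measure of $V\subset\mathbb R$ is $|V|$. The letter $K$ denotes positive constants that may change from line to line and do not depend on the iteration or the accuracy.

For an integer $r\ge2$, a map is *$r$-smooth* if it is $C^{r-1}$ and its derivatives of order $r-1$ are locally Lipschitz. Its *$r$-norm* is the least common bound on $C$ for its derivatives of orders $0,\dots,r-1$ and the Lipschitz constant of the last of these.

**Optimality Conditions.** For $u\in C$ and $y\in\mathbb R^m$, let

$$S(u,y)=\operatorname{dist}\big(-\nabla h(u)-DA(u)^\top y,\ N_C(u)\big).$$

We call $u$ an *$\varepsilon$-KKT point* if $\|c(u)\|\le\varepsilon$ and $S(u,y)\le\varepsilon$ for some $y$.

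**Assumption 1 (Nonconvex Slater's condition)** There are $\eta,\rho>0$ such that

$$\operatorname{dist}\big(DA(u)^\top v,\ N_C(u)\big)\ge\eta\|v\|$$

for all $v\in\mathbb R^m$ and all $u\in C$ with $\|c(u)\|\le\rho$.

The left side is the norm of the projection of $DA(u)^\top v$ onto the closed tangent cone. Assumption 1 is therefore implied by [1, (79)].

Since $C$ is compact and $N_C$ has a closed graph, the inequality persists, after halving $\eta$, on

$$C^+=\{u\in C:\|c(u)\|\le\rho+3\omega\}$$

for some $\omega>0$. We use this smaller $\eta$ from now on. Taking $v=-y$ gives

$$\eta\|y\|\le\lambda_h'+S(u,y),\qquad u\in C^+,\ y\in\mathbb R^m. \tag{2}$$

**Four Regimes.** The KKT pairs of Program (1) correspond to the zeros of the normal map

$$T(w,y)=\big(\nabla h(u)+DA(u)^\top y+w-u,\ c(u)\big),\qquad u=P_C(w).$$

A *presentation* of $C$ is a description $C=\{u:\Phi(u)\in C_0\}$ in which $C_0$ is closed, convex and semialgebraic, $\Phi$ is $C^1$, and

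$$DΦ(u)^\top z\ne0\quad\text{for all }u\in C\text{ and all nonzero }z\in N_{C_0}(\Phi(u)).$$

Every semialgebraic $C$ has a presentation with $\Phi$ the identity. A set defined by finitely many smooth convex inequalities with a strictly feasible point has one with $C_0$ an orthant.

**Definition 1** Let $n=\max\{2,d-m\}$. We attach an exponent $\alpha$ to each of the following regimes.

- **(G)** *General.* Nothing more is assumed, and $\alpha=1$.
- **(N)** *Nondegenerate.* At each of its zeros, $T$ is differentiable with an invertible derivative. Here $\alpha=0$.
- **(S)** *Smooth.* The set $C$ has a presentation, and $h,A,\Phi$ are $r$-smooth for some $r>n$. Here $\alpha=(n-1)/(r-1)$.
- **(P)** *Polynomial.* The set $C$ has a presentation, and $h,A,\Phi$ are polynomial. Here $\alpha=0$.

For $C^\infty$ data, (S) holds with arbitrarily small $\alpha>0$. Regime (N) requires no extra smoothness and no structure on $C$. It is typical by the next lemma, proved in Appendix A.

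**Lemma 1** *Fix $h$, $A$ and $C$. For Lebesgue-almost every $(p,b)\in\mathbb R^d\times\mathbb R^m$, the program with objective $h-\langle p,\cdot\rangle$ and right-hand side $b$ is in regime (N).*

**Near-Critical Values.** Both of our upper bounds rest on the following estimate, proved in Appendix B.

**Lemma 2** *Suppose that Assumption 1 and one of the four regimes hold, and fix $B\ge1$. For*

$$0<s\le1,\qquad 0\le\mu\le Bs,\qquad s^2\le\zeta\le s^{1+\alpha},$$

*let $V(s,\mu,\zeta)$ be the set of $v\in\mathbb R$ for which some $(u,y)\in C\times\mathbb R^m$ satisfies*

$$\|y\|\le B,\quad S(u,y)\le Bs,\quad \|c(u)-\mu y\|\le B\zeta,\quad \Big|v-h(u)-\frac\mu2\|y\|^2\Big|\le B\zeta. \tag{3}$$

*Then $|V(s,\mu,\zeta)|\le Ks^{1-\alpha}$, with $K$ independent of $s,\mu,\zeta$. In regime (N), moreover, $|V(s,\mu,\zeta)|\le K\zeta$.*

## 3 Algorithms & Convergence

### 3.1 Algorithms

The first algorithm is the one analyzed in [1, Theorem 2].

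**Algorithm 1.** Fix $\beta>0$, $u_1\in C$ and $y_1=0$. For $k\ge1$, let $\beta_k=\beta/\sqrt k$ and $L_k=\mathcal L_{\beta_k}(\cdot,y_k)$, and set

$$u_{k+1}=P_C\big(u_k-\gamma_k\nabla L_k(u_k)\big),\qquad y_{k+1}=y_k+\frac{c(u_{k+1})}{\beta(k+1)}.$$

The gradient mapping is $G_k=(u_k-u_{k+1})/\gamma_k$. We call the step sizes *admissible* if $\gamma_k\ge\tau\beta_k$ for a fixed $\tau>0$ and

$$L_k(u_{k+1})\le L_k(u_k)+\langle\nabla L_k(u_k),u_{k+1}-u_k\rangle+\frac{\|u_{k+1}-u_k\|^2}{2\gamma_k}. \tag{4}$$

Compactness of $C$ gives $\|y_k\|\le K\log(k+1)$. Hence $\nabla L_k$ is Lipschitz on $C$ with a constant $\Lambda_k\le K/\beta_k$. The backtracking search of [1, Lemma 2] therefore produces admissible steps. So does the rule $\gamma_k=\tau\beta_k$ for small $\tau$.

The second algorithm is a variant of the smoothed prox-linear method of [2], with a different inner accuracy and stopping rule. Given a target $\varepsilon$, fix

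$$R>\max\Big\{\frac{1+\lambda_h'}{\eta},\ \frac{\max_Ch-\min_Ch}{\omega}\Big\},\qquad \ell=1+\lambda_h+R\lambda_A,$$

and put $\mu=\varepsilon/(2R)$, $\Delta=\varepsilon/(4\ell)$ and $\Lambda=\ell+\lambda_A'^2/\mu$. Define

$$H(z)=\max_{\|y\|\le R}\Big\{\langle y,z\rangle-\frac\mu2\|y\|^2\Big\},\qquad F(u)=h(u)+H(c(u)).$$

Thus $F=\mathcal L_\mu(\cdot,0)$ wherever $\|c\|\le R\mu$.

**Algorithm 2.** Start at $u_0\in C$ with $\|c(u_0)\|\le\rho$. At stage $j=0,1,\dots$, let $c_j(u)=c(u_j)+DA(u_j)(u-u_j)$ and

$$M_j(u)=h(u_j)+\langle\nabla h(u_j),u-u_j\rangle+H(c_j(u))+\frac\ell2\|u-u_j\|^2.$$

Denote the minimizer of $M_j$ on $C$ by $p_j$.

1. Find $u_{j+1}\in C$ such that
$$M_j(u_{j+1})\le M_j(p_j)+\frac\ell4\max\{\|p_j-u_j\|^2,\Delta^2\}. \tag{5}$$
2. If $F(u_j)-F(u_{j+1})\ge\ell\Delta^2/4$, go to the next stage.
3. Otherwise, find $w\in C$ with $\|w-p_j\|\le\varepsilon/(12\Lambda)$ and return $\hat u=P_C(w-\nabla M_j(w)/\Lambda)$.

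Steps 1 and 3 do not require knowledge of $p_j$. A predetermined number of subsolver iterations suffices, as shown in Appendix E.

### 3.2 Convergence

Our main result is proved in Appendix C.

**Theorem 1** *Suppose that Assumption 1 holds and that Program (1) is in a regime with exponent $\alpha$. Run Algorithm 1 with admissible steps. There is $k_*$, depending only on the data, $\beta$ and $\tau$, with the following property.*

*If $\|c(u_{k_0})\|\le\rho$ for some $k_0\ge k_*$, then there is $K$ such that, for every $k>k_0$ and $s\in(0,1]$, all but at most $K\sqrt k\,s^{-1-\alpha}$ indices $j\in[k,2k)$ satisfy*

$$\|G_j\|\le s,\qquad\|A(u_j)-b\|\le K/\sqrt k.$$

*In particular, for large $k$, at least half of the indices $j\in[k,2k)$ satisfy both*

$$\|G_j\|^2=O\big(k^{-1/(1+\alpha)}\big)\qquad\text{and}\qquad\|A(u_j)-b\|=O(k^{-1/2}). \tag{6}$$

*Remark 1* The condition on $u_{k_0}$ also appears in [1]. It holds automatically if Assumption 1 is valid on all of $C$. The constant $K$ may depend on $k_0$, but not otherwise on the trajectory. In regime (S), it depends on $h$ only through a bound on its $r$-norm, and the same holds in (G) with $r=2$.

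*Remark 2* The proof also shows that, for $k$ of order $\varepsilon^{-2-2\alpha}$, one short projected gradient step from any of at least half of these iterates gives an $\varepsilon$-KKT point.

*Example 2* **(Max-cut)** Let $u$ have rows $u^1,\dots,u^m$, let $A(u)=(\|u^i\|^2)_i$ and $b=(1,\dots,1)$, and let $C$ be the ball of radius $2\sqrt m$. If $\|c(u)\|\le1/2$, then $u$ is interior to $C$, and the rows of $DA(u)$ are orthogonal with norms at least $\sqrt2$. Assumption 1 follows. Regime (P) gives $\|G_j\|^2=O(1/k)$ in (6) for every cost matrix.

The next result, proved in Appendix D, shows that the exponent in (6) is sharp in regimes (G) and (S). It also shows that smoothness of order $r\le n$ does not improve the worst-case exponent.

**Theorem 2** *Fix integers $r,n\ge2$ and $m\ge1$, and numbers $\beta,\tau,\delta>0$. Let $d=n+m$ and $\alpha=\min\{1,(n-1)/(r-1)\}$. There are a box $C$ and a linear map $A$ satisfying Assumption 1 with $b=0$, and a constant $K$, such that the following holds.*

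*For every large $k$, there are an objective $h$ of $r$-norm at most one and a point $u_1\in C$ for which the steps $\gamma_j=\tau\beta_j$ are admissible, all iterates of Algorithm 1 are feasible, and*

$$\min_{j\le2k}\|G_j\|^2\ge K^{-1}k^{-1/(1+\alpha)-\delta}.$$

Our last result, proved in Appendix E, lowers each of the three exponents of [2] by at least $1-\alpha$.

**Theorem 3** *Suppose that Assumption 1 holds and that Program (1) is in a regime with exponent $\alpha$. For all sufficiently small $\varepsilon$, Algorithm 2 returns an $\varepsilon$-KKT point within*

$$J=O(\varepsilon^{-1-\alpha})$$

*stages. In regime (N), this improves to $J=O(\log(1/\varepsilon))$. Each stage uses one evaluation of $h,A,\nabla h,DA$. The total number of projections onto $C$ is*

$$O\big(\varepsilon^{-1/2}(J+\log(1/\varepsilon))\big)$$

*with an accelerated gradient subsolver, and $O(Jm^2\log(1/\varepsilon))$ with the ellipsoid method applied to the dual subproblems.*

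## 4 Related Work

Inexact augmented Lagrangian methods for Program (1) were analyzed in [3] and improved to $\widetilde O(\varepsilon^{-3})$ in [4]. A linearized method with complexity $O(\varepsilon^{-3})$ is given in [5]. For the related composite problem, a single-loop method attains $O(\varepsilon^{-5/2})$ [6]. The work closest to Theorem 3 is [2], from which we take the smoothed penalty, the model $M_j$ and the two types of subsolver. It allows a convex regularizer and a weaker regularity condition than Assumption 1.

Known lower bounds include $\Omega(\varepsilon^{-2})$ for constrained problems with higher-order smoothness [7] and $\Omega(\varepsilon^{-5/2})$ for nonconvex-concave minimax problems [8]. They let the dimension grow as $\varepsilon$ decreases, so they do not conflict with our results. In fixed dimension, evaluations can also be saved by sampling the whole domain [9]. Our algorithms are local, and we do not claim optimality among global sampling methods.

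Regime (P) is close to the literature on the Kurdyka–Łojasiewicz (KL) inequality. Bolte and Pauwels [10] prove convergence of sequential convex programming on tame data with exact subproblem solutions. Xu, Li and Pong [11] prove finite length for a quadratic penalty method whose penalty grows as $k^a$ with $2/3<a<1$. Lemma 3 below uses the curve-selection argument of Kurdyka [12]. Regime (S) lies outside this theory, since a $C^\infty$ function need not satisfy a KL inequality.

Bounding near-critical values through Taylor polynomials and semialgebraic geometry is Yomdin's idea [13]. We adapt it to approximate KKT pairs, uniformly in the penalty and with the dimension of the constraint manifold in the exponent. To our knowledge, it has not been used to derive iteration bounds for Program (1). The example in Theorem 2 is a quantitative relative of Whitney's function that is nonconstant on an arc of critical points [14].

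Generic nondegeneracy in nonlinear programming goes back to Spingarn and Rockafellar [15]. Drusvyatskiy and Lewis use Sard's theorem for Lipschitz maps to prove genericity in convex optimization [16], and they derive linear convergence of prox-linear methods from error bounds [17]. Our treatment of regime (N) follows these ideas.

## References

1. *A relaxation of the augmented Lagrange method.* Manuscript.
2. S. Zuo, Q. Lin, W. Liu, and Y. Xu. First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization. arXiv:2611.19887, 2026.
3. M. F. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre, and V. Cevher. An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints. arXiv:1906.11357, 2019.
4. Z. Li, P.-Y. Chen, S. Liu, S. Lu, and Y. Xu. Rate-improved inexact augmented Lagrangian method for constrained nonconvex optimization. arXiv:2007.01284, 2020.
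5. L. El Bourkhissi, I. Necoara, P. Patrinos, and Q. Tran-Dinh. Complexity of linearized perturbed augmented Lagrangian methods for nonsmooth nonconvex optimization with nonlinear equality constraints. arXiv:2503.01056, 2025.
6. L. Li, K. Deng, J. Hu, and C. Cui. Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization. arXiv:2611.40934, 2026.
7. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.
8. M. Zhang, Z. Xu, and A. M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization. arXiv:2609.17973, 2026.
9. S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 3, 1993.
10. J. Bolte and E. Pauwels. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.*, 41, 2016.
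11. J. Xu, G. Li, and T. K. Pong. Kurdyka-Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263, 2026.
12. K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 48, 1998.
13. Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 264, 1983.
14. H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1, 1935.
15. J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.*, 4, 1979.
16. D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.*, 139, 2011.
17. D. Drusvyatskiy and A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. *Math. Oper. Res.*, 43, 2018.
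18. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
19. R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis.* Springer, 1998.
20. A. Beck. *First-Order Methods in Optimization.* SIAM, 2017.
21. P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111, 1983.
22. E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, 1970.

## A Proof of Lemma 1

Let $T_0$ be the normal map for $p=0$ and $b=0$. The normal map of the perturbed program is $T_0-(p,b)$.

The map $T_0:\mathbb R^{d+m}\to\mathbb R^{d+m}$ is locally Lipschitz. By Rademacher's theorem, its points of nondifferentiability form a null set, and the image of this set is null. By the area formula, the points at which its derivative exists and is singular also have a null image. Every $(p,b)$ outside these two images gives regime (N). ∎

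## B Proof of Lemma 2

We begin with an estimate for polynomials that is uniform in their coefficients.

**Lemma 3** *Let $X$ be a closed convex semialgebraic set and $P(x,\xi)$ a polynomial of degree at most $q$. Let $Z$ be the set of $(x,\xi)$ such that*

$$x\in X,\quad\|x-x_0\|\le R_1,\quad\|\xi\|\le R_2,\quad \operatorname{dist}(-\nabla_xP,N_X(x))\le a_1,\quad\|\nabla_\xi P\|\le a_2.$$

*Then $P(Z)$ is a union of at most $M$ points and intervals, each of length at most $M(a_1R_1+a_2R_2)$. The number $M$ depends only on $X$, $q$ and the dimensions.*

*Proof* The sets $Z$ form one semialgebraic family, indexed by $x_0,R_1,R_2,a_1,a_2$ and the coefficients of $P$. By definable choice, there is a semialgebraic family of maps $v\mapsto(x(v),\xi(v))\in Z$ on $P(Z)$ with $P(x(v),\xi(v))=v$. By $C^1$ cell decomposition, $P(Z)$ splits into a uniformly bounded number of points and open intervals on which every coordinate of this map is $C^1$ and monotone. See [18, Chapters 3, 6 and 7] for these facts.

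Consider one such interval. If $\nu\in N_X(x(v))$, then $\langle\nu,x(\cdot)\rangle$ is maximal at $v$, so $\langle\nu,x'(v)\rangle=0$. Differentiating $P(x(v),\xi(v))=v$ therefore gives

$$1\le a_1\|x'(v)\|+a_2\|\xi'(v)\|.$$

By monotonicity, each coordinate of $x$ has variation at most $2R_1$ on the interval, and each coordinate of $\xi$ has variation at most $2R_2$. Integration proves the claim. ∎

We now prove Lemma 2. The sets $V=V(s,\mu,\zeta)$ lie in a fixed bounded interval. This settles regime (G), and in the other regimes it allows us to assume that $s$ is small.

Given $(u,y,v)$ satisfying (3), choose $\nu\in N_C(u)$ attaining $S(u,y)$. Then

$$\|\nu\|\le K,\qquad\|\nabla h(u)+DA(u)^\top y+\nu\|\le Bs,\qquad\|c(u)\|\le Ks. \tag{7}$$

**Regime (N).** Put $w=u+\nu$. Then $P_C(w)=u$ and $\|T(w,y)\|\le Ks$, and $(w,y)$ lies in a fixed compact ball.

The zeros of $T$ are isolated, so this ball contains finitely many of them. Near each zero, $\|T\|$ is at least a positive multiple of the distance to that zero. On the rest of the ball, $\|T\|$ is bounded away from zero. For small $s$, the triple $(u,\nu,y)$ is thus within $Ks$ of one of finitely many triples $(u^*,\nu^*,y^*)$ with

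$$c(u^*)=0,\qquad\nu^*=-\nabla h(u^*)-DA(u^*)^\top y^*\in N_C(u^*).$$

The two normal cone inequalities give

$$0\le-\langle\nu^*,u-u^*\rangle\le\langle\nu-\nu^*,u-u^*\rangle\le Ks^2.$$

Expanding $h+\langle y^*,c\rangle$ at $u^*$, we obtain $h(u)+\langle y^*,c(u)\rangle=h(u^*)+O(s^2)$. By (3) and $s^2\le\zeta$,

$$v=h(u^*)-\mu\langle y^*,y\rangle+\frac\mu2\|y\|^2+O(\zeta)=h(u^*)-\frac\mu2\|y^*\|^2+O(\zeta).$$

Hence $|V|\le K\zeta\le Ks$.

**Regime (S).** Set $a=s^{1/(r-1)}$. Then $s\le a$, and $n\ge2$ gives $\zeta\le s^{1+\alpha}\le sa$.

We first cover the possible points $u$. By Assumption 1, $DA$ has rank $m$ at every feasible point. Near such a point, the inverse function theorem makes $u\mapsto(c(u),\Pi u)$ bi-Lipschitz, for a suitable projection $\Pi$ onto $d-m$ coordinates. Finitely many of these neighborhoods cover the feasible set. For small $s$, they also cover $\{u\in C:\|c(u)\|\le Ks\}$.

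In each chart, this last set lies in the product of a ball of radius $Ka$ and a bounded subset of $\mathbb R^{d-m}$. It can therefore be covered by at most $Ka^{-n}$ balls of radius $a$ with centers in $C$.

Fix one of these balls, with center $u^0$. Let $\tilde h,\tilde c,\tilde\Phi$ be the Taylor polynomials of degree $r-1$ at $u^0$. On the part of the ball in $C$, their errors are at most $Ka^r=Ksa$ in value and $Ka^{r-1}=Ks$ in first derivative.

By the chain rule for normal cones [19, Theorem 6.14], $\nu=D\Phi(u)^\top z$ for some $z\in N_{C_0}(\Phi(u))$. The condition defining a presentation, together with compactness, gives $\|z\|\le K\|\nu\|\le K$.

Take $X=\mathbb R^d\times C_0$, $x=(u,w)$ and $\xi=(y,z)$, and define

$$P(x,\xi)=\tilde h(u)+\langle y,\tilde c(u)\rangle-\frac\mu2\|y\|^2+\langle z,\tilde\Phi(u)-w\rangle.$$

At $w=\Phi(u)$, the point $x$ is within $Ka$ of $(u^0,\Phi(u^0))$. By (3) and (7),

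$$\|\nabla_uP\|\le Ks,\qquad-\nabla_wP=z\in N_{C_0}(w),\qquad\|\nabla_\xi P\|\le Ksa,\qquad|v-P|\le Ksa.$$

Apply Lemma 3 with $R_1=Ka$, $R_2=K$, $a_1=Ks$ and $a_2=Ksa$. The values $v$ arising from this ball lie in at most $M$ intervals of length $Ksa$. Summing over the balls yields

$$|V|\le Ksa^{1-n}=Ks^{1-\alpha}.$$

**Regime (P).** Use the same $P$ with $h,c,\Phi$ in place of their Taylor polynomials, and one ball containing $C$. There are no approximation errors. Lemma 3 applies with $R_1,R_2\le K$ and $a_1,a_2\le Ks$, and $|v-P|\le Ks$. Hence $|V|\le Ks$. ∎

## C Proof of Theorem 1

**A short auxiliary step.** Decrease $\tau$, if necessary, so that $t_k=\tau\beta_k$ satisfies $t_k\Lambda_k\le1$ for all $k$. Define

$$\bar u_k=P_C(u_k-t_k\nabla L_k(u_k)),\qquad g_k=\frac{\|u_k-\bar u_k\|}{t_k},\qquad\bar y_k=y_k+\frac{c(\bar u_k)}{\beta_k},$$

and

$$Q_k=\min_{u\in C}\Big\{L_k(u_k)+\langle\nabla L_k(u_k),u-u_k\rangle+\frac{\|u-u_k\|^2}{2t_k}\Big\}.$$

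The minimum is attained at $\bar u_k$. The norm of the gradient mapping is nonincreasing in the step size [20, Theorem 10.9], so $\|G_k\|\le g_k$.

From (4), the inequality $\gamma_k\ge t_k$, and strong convexity of the model defining $Q_k$, we have

$$L_k(u_{k+1})\le Q_k\le L_k(u_k)-\tfrac12t_kg_k^2. \tag{8}$$

Lipschitz continuity of $\nabla L_k$ and the optimality condition for $\bar u_k$ give

$$Q_k-t_kg_k^2\le L_k(\bar u_k)\le Q_k,\qquad S(\bar u_k,\bar y_k)\le2g_k. \tag{9}$$

**Descent.** Suppose that $\bar u_k\in C^+$. By (2) and (9),

$$\|\bar y_k\|\le K(1+g_k),\qquad\|c(\bar u_k)\|+\|c(u_k)\|\le K\beta_k(1+\|y_k\|+g_k). \tag{10}$$

For the second bound we used $c(\bar u_k)=\beta_k(\bar y_k-y_k)$ and $\|u_k-\bar u_k\|=t_kg_k$. For $k\ge2$, the update rules then yield

$$
\begin{aligned}
L_k(u_k)-L_{k-1}(u_k)&=\Big(\frac1{\beta k}+\frac1{2\beta_k}-\frac1{2\beta_{k-1}}\Big)\|c(u_k)\|^2\\
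&\le e_k+Kk^{-3/2}g_k^2,
\end{aligned}
$$

where $e_k=K(1+\|y_k\|)^2k^{-3/2}$. The logarithmic bound on $y_k$ gives $\sum_ke_k\le K$.

Choose $k_*\ge2$ so that $Kk^{-3/2}\le t_k/4$ for $k\ge k_*$. Using (8) at $k-1$ and at $k$, we find

$$Q_k+\tfrac14t_kg_k^2\le Q_{k-1}+e_k\qquad\text{if }k\ge k_*\text{ and }\bar u_k\in C^+. \tag{11}$$

**The auxiliary points stay in $C^+$.** We prove by induction that $\bar u_k\in C^+$ for all $k\ge k_0$. On $C$ we have

$$\big|2\beta_jL_j(u)-\|c(u)\|^2\big|\le K\beta_j\log(j+1). \tag{12}$$

Let $k>k_0$ and assume the claim for the indices from $k_0$ to $k-1$. By (8) and (11),

$$L_{k-1}(u_k)\le Q_{k-1}\le L_{k_0}(u_{k_0})+K.$$

Since $\beta_{k-1}\le\beta_{k_0}$, (12) gives

$$\|c(u_k)\|^2\le\rho^2+K\beta_k\log(k+1).$$

This also holds at $k=k_0$ by hypothesis. As $L_k(\bar u_k)\le L_k(u_k)$, (12) gives the same bound for $\|c(\bar u_k)\|^2$, with a larger $K$. None of these constants depends on $k_0$. Enlarging $k_*$ makes the bound at most $(\rho+3\omega)^2$ and completes the induction.

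**The multipliers are bounded.** From now on, $K$ may depend on $k_0$. We have

$$Q_k\ge L_k(\bar u_k)\ge\min_Ch-\tfrac12\beta_k\|y_k\|^2\ge-K.$$

Summing (11) therefore gives

$$\sum_{k>k_0}t_kg_k^2\le K. \tag{13}$$

By (10) and $g_k\le1+g_k^2$,

$$\sum_{k>k_0}\|y_k-y_{k-1}\|\le K\sum_{k>k_0}k^{-3/2}\big(\log(k+1)+g_k^2\big)\le K.$$

Thus $\|y_k\|\le K$ and $e_k\le Kk^{-3/2}$.

Put $E_k=Q_k+\sum_{j>k}e_j$. Then $0\le E_k-Q_k\le K\beta_k$. By (11), the intervals

$$I_k=\big[E_k,\ E_k+\tfrac14t_kg_k^2\big),\qquad k>k_0,$$

are pairwise disjoint.

**Counting the steps.** Fix $k>k_0$ and $s\le1$ with $s^{1+\alpha}\ge k^{-1/2}$. Let $j\in[k,2k)$ satisfy $g_j\le s$. By (9) and (10),

$$\|\bar y_j\|\le K,\qquad S(\bar u_j,\bar y_j)\le2s,\qquad\|c(\bar u_j)\|\le K\beta_j\le Ks^{1+\alpha}.$$

In particular, $|L_j(\bar u_j)-h(\bar u_j)|\le K\beta_j$. By (9), every $v\in I_j$ then satisfies

$$|v-h(\bar u_j)|\le K\beta_j\le Ks^{1+\alpha}.$$

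Consequently $I_j\subset V(s,0,s^{1+\alpha})$, for a constant $B$ independent of $j,k,s$.

If also $g_j>s/2$, then $|I_j|\ge s^2/(K\sqrt k)$. Disjointness and Lemma 2 imply

$$\#\{j\in[k,2k):s/2<g_j\le s\}\le K\sqrt k\,s^{-1-\alpha}.$$

By (13), at most $K\sqrt k$ indices in $[k,2k)$ have $g_j>1$. Summing over the dyadic scales between $s$ and $1$ gives

$$\#\{j\in[k,2k):g_j>s\}\le K\sqrt k\,s^{-1-\alpha}.$$

When $s^{1+\alpha}<k^{-1/2}$, this inequality is trivial for $K\ge1$.

At every remaining index, $\|G_j\|\le g_j\le s$, and (10) gives $\|c(u_j)\|\le K/\sqrt k$. Taking $s=(2K/\sqrt k)^{1/(1+\alpha)}$ proves (6). At these indices, (9) and (10) also give $S(\bar u_j,\bar y_j)\le2s$ and $\|c(\bar u_j)\|\le K/\sqrt k$, which proves Remark 2. ∎

## D Proof of Theorem 2

We build a long, shallow valley inside a fixed box. Fix $1<D<\min\{n,r\}$. Since $D<n$, Assouad's generalized Koch curves [21, Section 4] provide a map $\psi:[0,1]\to\mathbb R^n$ with $\psi(0)=0$ and

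$$K^{-1}|t-t'|^{1/D}\le\|\psi(t)-\psi(t')\|\le K|t-t'|^{1/D}. \tag{14}$$

Let $a>0$ be a small scale. All constants below are independent of $a$.

**A lattice path.** For an interval $I\subset[0,1]$, let $\Gamma(I)$ consist of the points $z\in\mathbb Z^n$ whose cube $z+[-\frac12,\frac12]^n$ meets $\psi(I)/a$. This set is connected in the nearest-neighbor graph. Indeed, $\psi(I)$ is connected, and the cubes containing any given point form a connected subgraph. Splitting $I$ into pieces of length at most $a^D$ and using (14) shows that

$$\#\Gamma(I)\le K(1+|I|a^{-D}).$$

Let $z_0,\dots,z_N$ be a shortest path in $\Gamma([0,1])$ from $0$ to a point whose cube contains $\psi(1)/a$. Choose $t_i$ with $\psi(t_i)/a$ in the cube of $z_i$, taking $t_0=0$ and $t_N=1$. By (14), $|t_{i+1}-t_i|\le Ka^D$. Together with the bound on $\#\Gamma([0,1])$, this gives

$$K^{-1}a^{-D}\le N\le Ka^{-D}.$$

Every subpath is also shortest. For $i\ne j$, we therefore have

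$$|i-j|\le K(1+|t_i-t_j|a^{-D})\le K\|z_i-z_j\|^D. \tag{15}$$

**A valley along the path.** Round each corner within distance $1/4$ of its vertex, using one fixed $C^\infty$ planar profile. We obtain an embedded arc $\chi:[0,L]\to\mathbb R^n$, parametrized by arc length, with $L$ comparable to $a^{-D}$.

Only finitely many local configurations occur, up to translation. Hence there is a fixed $w>0$ such that every $x$ in the open $3w$-neighborhood $U$ of $\chi([1,L-1])$ has a unique nearest point $\chi(\pi(x))$ on the arc. Moreover, $\pi$ and $q(x)=\|x-\chi(\pi(x))\|^2$ are smooth on $U$, with derivatives of orders $1,\dots,r$ bounded by $K$.

Their gradients are

$$\nabla q=2(x-\chi(\pi)),\qquad\nabla\pi=\frac{\chi'(\pi)}{1-\langle x-\chi(\pi),\chi''(\pi)\rangle}.$$

After decreasing $w$, we thus have

$$\|\nabla q\|^2=4q,\qquad\langle\nabla q,\nabla\pi\rangle=0,\qquad\|\nabla\pi\|\ge\tfrac12. \tag{16}$$

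Set $f=q-\pi$, and let $U'$ be the closed $2w$-neighborhood of $\chi([1,L-1])$.

**Extension.** Let $P_{x'}$ be the Taylor polynomial of $f$ of degree $r-1$ at $x'$. We claim that

$$|\partial^\iota(f-P_{x'})(x)|\le K\|x-x'\|^{r-|\iota|},\qquad x,x'\in U',\quad|\iota|\le r-1. \tag{17}$$

If $\|x-x'\|<w$, the segment between the two points lies in $U$, and Taylor's theorem applies. Otherwise, (15) gives

$$|f(x)-f(x')|\le K\|x-x'\|^D\le K\|x-x'\|^r.$$

All other terms in (17) involve derivatives of positive order, which are bounded. Since $\|x-x'\|\ge w$, they also satisfy the required estimate.

The bounds (17) are unchanged by the rescaling $f\mapsto a^rf(\cdot/a)$. On $aU'$, the rescaled function is bounded by $Ka^{r-D}\le K$, and its derivatives through order $r-1$ are bounded as well. Whitney's extension theorem [22, Chapter VI, Theorem 4] now gives an extension $f_a$ to $\mathbb R^n$. Its derivatives through order $r-1$, and the Lipschitz constant of the last of these, are bounded independently of $a$.

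**The trajectory.** Write $u=(x,z)\in\mathbb R^n\times\mathbb R^m$, and take

$$h(u)=\kappa f_a(x),\qquad A(u)=z,\qquad C=[-R_0,R_0]^n\times[-1,1]^m.$$

Here $R_0$ is fixed and large enough that the first factor contains $aU$ in its interior. Assumption 1 holds with $\eta=1$ and $\rho=1/2$.

Choose the constant $\kappa>0$ so small that $h$ has $r$-norm at most one and $\tau\beta\lambda_h\le1$. Start at $u_1=(a\chi(2),0)$. The $z$-coordinates and the multipliers remain zero, and (4) holds at every step.

Put $\xi_j=x_j/a$ and $\hat\gamma_j=\kappa a^{r-2}\gamma_j\le\kappa\tau\beta$. Suppose that

$$q(\xi_j)\le w^2,\qquad2\le\pi(\xi_j)\le L-2. \tag{18}$$

For small $\kappa$, the next step stays in $U'$ and is given by $\xi_{j+1}=\xi_j-\hat\gamma_j\nabla f(\xi_j)$. By (16) and Taylor's theorem,

$$q(\xi_{j+1})\le(1-4\hat\gamma_j)q(\xi_j)+K\hat\gamma_j^2\le w^2,\qquad0\le\pi(\xi_{j+1})-\pi(\xi_j)\le K\hat\gamma_j.$$

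Now set $a=k^{-1/(2(r+D-2))}$. Then

$$\sum_{j\le2k}\hat\gamma_j\le3\kappa\tau\beta a^{r-2}\sqrt k=3\kappa\tau\beta a^{-D}.$$

Since $L\ge a^{-D}/K$, a sufficiently small fixed $\kappa$ ensures that (18) holds for all $j\le2k$, once $k$ is large. For these $j$, (16) gives

$$\|G_j\|^2=\kappa^2a^{2r-2}\|\nabla f(\xi_j)\|^2\ge\frac{\kappa^2}{4}\,k^{-(r-1)/(r+D-2)}.$$

As $D\uparrow\min\{n,r\}$, the ratio $(r-1)/(r+D-2)$ decreases to $1/(1+\alpha)$. Choosing $D$ close enough to this limit proves the theorem. ∎

## E Proof of Theorem 3

**The model.** The function $H$ is convex, nonnegative and $R$-Lipschitz. Its gradient at $z$ is the projection of $z/\mu$ onto the ball of radius $R$, and

$$R\|z\|-\tfrac12\mu R^2\le H(z)\le R\|z\|. \tag{19}$$

It follows that $F\le M_j$ on $C$, with equality at $u_j$. The model $M_j$ is $\ell$-strongly convex and has a $\Lambda$-Lipschitz gradient.

Let $D_j=F(u_j)-F(u_{j+1})$. If $\|p_j-u_j\|\ge\Delta$, strong convexity and (5) give $D_j\ge\ell\|p_j-u_j\|^2/4$. Thus $\|p_j-u_j\|<\Delta$ at a terminal stage. At every other stage,

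$$D_j\ge\frac\ell4\max\{\|p_j-u_j\|^2,\Delta^2\},\qquad F(u_{j+1})-D_j\le M_j(p_j)\le F(u_j). \tag{20}$$

In particular, $F(u_j)\le F(u_0)$ at every stage that is reached. By (19) and the choice of $R$, for small $\varepsilon$,

$$\|c(u_j)\|\le\rho+\omega+\varepsilon/4\le\rho+2\omega.$$

For $u\in C$ and $y=\nabla H(c_j(u))$, the formula for $\nabla M_j$ gives

$$S(u,y)\le\operatorname{dist}(-\nabla M_j(u),N_C(u))+2\ell\|u-u_j\|. \tag{21}$$

Suppose that $\lambda_A'\|u-u_j\|\le\omega$ and $S(u,y)\le1$. Then $u\in C^+$, and (2) gives $\|y\|<R$. Therefore $c_j(u)=\mu y$, and

$$\|c(u)-\mu y\|\le\frac{\lambda_A}2\|u-u_j\|^2,\qquad\Big|M_j(u)-h(u)-\frac\mu2\|y\|^2\Big|\le\ell\|u-u_j\|^2. \tag{22}$$

**Number of stages.** Every nonterminal stage has $\sqrt{D_j}\ge\varepsilon/(8\sqrt\ell)$. Fix a small constant $s_0\le1$. Since $F(u_0)-\min_CF\le K$, at most $K$ stages have $\sqrt{D_j}>s_0$.

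Let $\varepsilon/(8\sqrt\ell)\le s\le s_0$, so that $\mu\le Ks$. Consider a nonterminal stage with $s/2<\sqrt{D_j}\le s$. By (20) and (21), with $y=\nabla H(c_j(p_j))$,

$$\|p_j-u_j\|\le2s/\sqrt\ell,\qquad S(p_j,y)\le4\sqrt\ell\,s.$$

For small $s_0$, (22) applies at $p_j$. By (20), every point of $(F(u_{j+1}),F(u_j))$ is within $2s^2$ of $M_j(p_j)$. This interval is therefore contained in $V(s,\mu,s^2)$, for a fixed $B$.

These intervals are disjoint and have length greater than $s^2/4$. By Lemma 2, there are at most $Ks^{-1-\alpha}$ of them, and at most $K$ in regime (N). Summing over the scales $s=2^{-i}s_0$ proves both bounds on $J$.

**The output.** At the terminal stage, the projected gradient map of $M_j$ with step $1/\Lambda$ is nonexpansive and fixes $p_j$. Hence $\|\hat u-p_j\|\le\varepsilon/(12\Lambda)$, and

$$\operatorname{dist}(-\nabla M_j(\hat u),N_C(\hat u))\le2\Lambda\|\hat u-w\|\le\frac\varepsilon3,\qquad\|\hat u-u_j\|\le\frac{\varepsilon}{3\ell}.$$

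By (21), $S(\hat u,\hat y)\le\varepsilon$ for $\hat y=\nabla H(c_j(\hat u))$. For small $\varepsilon$, (22) then gives

$$\|c(\hat u)\|\le\mu R+K\varepsilon^2\le\varepsilon.$$

**Accelerated gradient subsolver.** Starting from $w_0$, a run of $N$ accelerated projected gradient steps has objective error at most $2\Lambda\|w_0-p_j\|^2/(N+1)^2$ [20, Theorem 10.34]. Taking

$$w_0=u_j,\qquad N=\big\lceil\sqrt{8\Lambda/\ell}\,\big\rceil=O(\varepsilon^{-1/2})$$

ensures (5). By strong convexity, each such run at least halves the squared distance to $p_j$. Step 3 is executed once and requires $O(\log(1/\varepsilon))$ runs. This proves the first projection bound.

**Ellipsoid subsolver.** Up to an additive constant, the dual subproblem is

$$\max_{\|y\|\le R}\ \Big\{\min_{u\in C}\Big[\langle\nabla h(u_j),u-u_j\rangle+\langle y,c_j(u)\rangle+\frac\ell2\|u-u_j\|^2\Big]-\frac\mu2\|y\|^2\Big\}.$$

Its objective is $K$-Lipschitz on the ball and $\mu$-strongly concave. Its value and gradient are obtained from the single projection

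$$u(y)=P_C\big(u_j-(\nabla h(u_j)+DA(u_j)^\top y)/\ell\big).$$

By the minimax theorem, $p_j=u(y^*)$ for the dual maximizer $y^*$.

The ellipsoid method (bisection if $m=1$) reaches dual accuracy $\varepsilon^7$ in $O(m^2\log(1/\varepsilon))$ steps. Strong concavity then gives $\|y-y^*\|\le K\varepsilon^3$, and hence $\|u(y)-p_j\|\le K\varepsilon^3$. Since $M_j$ is $K$-Lipschitz on $C$, the point $u(y)$ meets the requirements of Steps 1 and 3 for small $\varepsilon$. This proves the second projection bound. ∎
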